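\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\risk}{\mathsf{risk}}
\newcommand{\cost}{\mathsf{cost}}

\title{The Expedition Modulus:\\Learning from Censored Labels when the Delay Law Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner receives $n$ examples whose labels are censored by delays, and it
may pay to expedite $B$ of the labels. The delay law is unknown and may
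depend on both the features and the label. What excess risk is attainable?
We answer with one formula, the \emph{expedition modulus}, a supremum over
pairs of laws for a single example. It covers every noise level $\beta$,
every budget, and every assumption that bounds an average penalty on the
delay channel. Every class of VC dimension $d$ can be learned at this rate up
to one logarithmic factor, which is sometimes necessary. For halfspaces no
learner does better. The formula shows that censored and expedited labels are
complements. If each label arrives in time with probability at least
$q\in[\beta,\frac12]$, excess risk $\alpha\beta$ costs
$\tilde\Theta(d/\alpha^2+d/(q\alpha))$ expedited labels for small $\alpha$.
Censored labels alone never reach this accuracy, and expedited labels alone
need $\Omega(d/(\alpha\beta))$. Under heavy-tailed delays, the effective
sample size is a weighted geometric mean of the two resources. As
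$\beta\to0$, every fixed set of channels requires a budget of $0$,
$\tilde\Theta(d)$ or $\tilde\Theta(d/\beta)$. For conversion logs, the last
transition occurs exactly when the window covers the median delay.
\end{abstract}

\section{Introduction}

Conversions, chargebacks and clinical outcomes are reported late, and a
training set contains only those reported within some window $W$. The
reporting delay usually depends on the features and on the outcome, in a way
that nobody knows. The labels in hand are therefore biased, and collecting
more of them does not remove the bias. A natural remedy is to \emph{expedite}
a few labels, for example by a manual review.

Gaikwad~\cite{gaikwad} formulated PAC learning in this setting. The upper
bounds there assume an oracle for the posterior of the label given the
features and the censoring indicator. With the oracle, $n$ examples observed
with probability $q$ and $B$ randomly expedited labels have effective sample
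size $nq+B$. That paper leaves open the unknown channel, the agnostic rate,
heavy-tailed delays, and the excess risk of non-uniform expedition. These are
parts of one question: \emph{without the oracle, what are $n$ censored
examples and $B$ well-chosen labels worth together?}

We determine the answer up to a single logarithmic factor. It is often very
different from a sum.

\textbf{Contributions.}
\begin{enumerate}[itemsep=1pt,topsep=2pt,leftmargin=*]
\item \textbf{A characterization.} We define the expedition modulus
$\Psi(d,n,B)$ for an arbitrary delay model (Definition~\ref{def:psi}). For
halfspaces and unions of intervals, every learner has excess risk
$\Omega(\Psi(d,n,B))$ (Theorem~\ref{thm:lb}). For every VC class, a one-pass
learner achieves $O(\Psi(d\ln(en/d),n,B))$ (Theorem~\ref{thm:ub}). No
disagreement coefficient appears, and the channel need not be identifiable.
\item \textbf{Explicit rates.} We evaluate $\Psi$ for a known channel, a floor
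on coverage, conversion logs and heavy tails (Theorem~\ref{thm:rates}).
Biased free labels can reduce the budget exponentially, for classes on which
active learning alone has no such saving (Remark~\ref{rem:complements}).
\item \textbf{A phase diagram.} Every set of channels lies in one of three
budget regimes, decided by a linear condition (Theorem~\ref{thm:phase}). This
gives a sharp threshold for the window and an exponential benefit from
labeler diversity at a matched number of examples
(Corollaries~\ref{cor:median} and~\ref{cor:diversity}).
\end{enumerate}

The results are information-theoretic. The learner is improper and
randomized, it is given a bound on the noise level, and it is not
computationally efficient. All proofs are included.

\subsection{Related Work}

\textbf{Censored and corrupted labels.}
The conversion model is due to Chapelle~\cite{chapelle}. Risk bounds are
available when the censoring or corruption law is known or can be
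estimated~\cite{ausset,coudray,vanrooyen}. The $B=0$ case of our
known-channel rate is a result of this kind. Unknown instance-dependent noise
leaves an irreducible error~\cite{zhu}. The closest general characterization
is that of Wu, Grama and Szpankowski~\cite{wu}. They let an adversary choose
the noise from convex sets, and they show that the Hellinger gap between the
sets governs online learning. Their labels are realizable and cannot be
queried. Our focus is the interaction of label noise, channel ambiguity and a
query budget.

\textbf{Active learning with side information.}
Without side information, halfspaces need $\Omega(1/\varepsilon)$ queries even
in the realizable case~\cite{dasgupta,hy}. Noise forces
$\Omega(d\beta^2/\varepsilon^2)$ queries~\cite{kaariainen,bdl}, and
Hanneke~\cite{hanneke25} attained this leading term for every class. With no
side information we recover his leading term only up to a logarithm. Yan,
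Chaudhuri and Javidi~\cite{yan} add logged labels, selected with known
probabilities that do not depend on the label. Zhang and
Chaudhuri~\cite{zhang} add a weak labeler whose errors can be covered by a
classifier from a given class. Both bounds involve disagreement coefficients,
which can be maximal for the classes considered here. Kpotufe and
Martinet~\cite{kpotufe} study label requests under covariate shift with a
smooth regression function.

\textbf{Two-point formulas and minimax algorithms.}
Hellinger moduli characterize the estimation of linear
functionals~\cite{donoho,pw}, and $\Psi$ is an analogue for budgeted
classification. Our learner uses exploration by optimization~\cite{ls,lg}, in
the high-probability Hellinger form of Foster, Rakhlin, Sekhari and
Sridharan~\cite{frss}. It controls risk and spending together, in the spirit
of approachability~\cite{blackwell}. Our lower bound builds on the search and
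noise constructions of~\cite{dasgupta,kaariainen,bdl}. The new ingredient is a
\emph{price} for each conditional law. The same price sets the learner's query
rate and limits the mass of a hard instance, which is why the bounds meet.

\section{Setup and the Expedition Modulus}

\textbf{Data and observation model.}
Let $(X_i,Y_i,Z_i)$, $i\le n$, be i.i.d.\ from $P$, with $X\in\cX$ and
$Y\in\{0,1\}$. The \emph{record} $Z$ lies in a finite set $\cZ$ and holds what
has been reported when the window closes. For a delay $D$, the \emph{basic
record} is $Z=Y$ if $D\le W$ and $Z=\star$ otherwise. A record may also hold a
quantized delay, the age of the example, a provisional label or the name of a
labeler.

The learner sees all pairs $(X_i,Z_i)$ and adaptively reveals at most $B$ of
the $Y_i$. It returns $\hat f:\cX\to[0,1]$, the probability of predicting $1$.
The risk is $R(f)=\E|f(X)-Y|$, and the excess risk is
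$R(\hat f)-\inf_{h\in\cH}R(h)$. Thresholding $\hat f$ at a uniform random level
gives a binary classifier with the same expected risk. We make the usual
measurability assumptions on $\cH\subseteq\{0,1\}^{\cX}$. Constants, including
those in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

\textbf{Delay models.}
The \emph{channel} $K_{x,y}$ is the law of $Z$ given $X=x$ and $Y=y$.

\begin{definition}[Delay model]\label{def:model}
A delay model is a pair $\phi_0,\phi_1$ of lower semicontinuous convex
functions from laws on $\cZ$ to $[0,\infty]$, with $\min\phi_0=0$ and
$\min\phi_1<\infty$. A distribution $P$ is admissible at noise level
$\beta\in[0,1]$ if $\E\,\phi_Y(K_{X,Y})\le1$ and $R(h)\le\beta$ for some
$h\in\cH$. A set model is one whose penalties take only the values $0$ and
$\infty$.
\end{definition}

The learner knows the model and $\beta$. The channel may otherwise vary with
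$x$ in any way. Proposition~\ref{prop:nonconvex} removes the convexity
assumption. We use four examples, of which the first three are set models.
Call $a=\Prob(D\le W\mid X,Y)$ the \emph{coverage}, and let $q\in(0,1]$.
\begin{itemize}[itemsep=1pt,topsep=2pt,leftmargin=2.2em]
\item[(K)] \emph{Known channel.} $K_{x,y}=K_y$ for two given laws $K_0,K_1$.
\item[(F)] \emph{Coverage floor.} The record is basic and $a\ge q$.
\item[(C)] \emph{Conversion logs.} The record is basic, negatives are never
reported, and positives have $a\ge q$.
\item[(T)] \emph{Heavy tails.} The record is basic and
$\phi_y=((q/a)^r-1)_+$ for some $r>0$.
\end{itemize}
Model (T) contains exponential delays whose unknown mean $\mu(X,Y)$ satisfies
$\E\mu^r\le\mu_0^r$. Indeed $a\ge\frac12\min\{1,W/\mu\}$, so one may take
$q=\frac12\min\{1,W/\mu_0\}$.

\textbf{Key quantities.}
For a law $J$ of $(Y,Z)$ and a label $v$, define
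\[
e_v(J)=J(Y\ne v),\qquad
\phi(J)=\sum_yJ(Y{=}y)\,\phi_y(J_{Z\mid Y=y}),\qquad
w_v(J)=1+\frac{e_v(J)}{\beta}+\phi(J).
\]
Terms of zero weight are omitted, and $0/0=0$. We call $w_v(J)$ the
\emph{price} of $J$. It is convex in $J$ by Jensen's inequality. Let $J_x$ be
the law of $(Y,Z)$ given $X=x$. If $P$ is admissible and $R(h)\le\beta$, then
\begin{equation}\label{eq:price}
\E\,w_{h(X)}(J_X)\le3 .
\end{equation}
A law is \emph{pure} if $Y$ is constant under it.

A \emph{policy} $\pi:\cZ\to[0,1]$ expedites an example with probability
$\pi(Z)$. The outcome is $(Z,Y)$ if it does and $Z$ otherwise. Write $J^\pi$
for the law of the outcome. Let
$H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2=1-\sum\sqrt{PQ}$. The information
available at spending rate $b$ is
\[
I_b(J,J')=\max\bigl\{H^2(J^\pi,J'^\pi):\ \E_J\,\pi(Z)\le b\bigr\}.
\]
Let $J(z)=J(Z{=}z)$, and let $H_z$ be the Hellinger distance between the two
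conditional laws of $Y$ given $Z=z$ (any versions). Expanding the definition
gives
\begin{equation}\label{eq:hell}
H^2(J^\pi,J'^\pi)=H^2(J_Z,J'_Z)+\sum_z\pi(z)\sqrt{J(z)J'(z)}\,H_z^2 .
\end{equation}
This is affine in $\pi$, and $I_0=H^2(J_Z,J'_Z)$.

\begin{definition}[Expedition modulus]\label{def:psi}
A conflict is a triple $(y,J,J')$ with $e_y(J)\le\frac12<e_y(J')$ and with
finite prices $w=w_y(J)$ and $w'=w_{1-y}(J')$. Its gap is $\gamma=2e_y(J')-1$.
Its noise rates are $u=e_y(J)$ and $u'=e_{1-y}(J')=(1-\gamma)/2$. For real
$d,n>0$ and $B\ge0$,
\begin{equation}\label{eq:psi}
\Psi(d,n,B)=\sup_{\text{conflicts}}\
\frac{\gamma}{\,w+w'+\frac nd\,I_{wB/n}(J,J')\,}.
\end{equation}
The ratio is called the value of the conflict.
\end{definition}

To read the formula, hide $d$ cells with law $J'$ in a background with law
$J$. By \eqref{eq:price} the background has mass $O(1/w)$, so the learner can
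search it at rate about $wB/n$. The reciprocal of the denominator is the
largest mass of hidden cells that is both admissible and undetectable. Missing
them costs $\gamma$ per unit of mass.

\begin{proposition}[Basic properties]\label{prop:basic}
For all $J,J',\pi$, all $b\ge0$ and all $c\ge1$:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $I_b\le I_{cb}\le cI_b$.
\item $\max\{I_0,\ \min(1,b)H^2(J,J')\}\le I_b\le2I_0+2b$.
\item $\E_{J'}\pi\le2\E_J\pi+4I_0$, and
$I_0+\sum_z\pi(z)J(z)H_z^2\le3H^2(J^\pi,J'^\pi)$.
\item $\Psi$ is nondecreasing in $d$ and nonincreasing in $n$ and $B$.
Multiplying one argument by $c$ changes $\Psi$ by a factor of at most $c$.
Also $\Psi(d,n,0)\le3\Psi(d,n,d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), replace $\pi$ by $\pi/c$ in \eqref{eq:hell}. Constant policies give
the lower bound in (b). Put $s=\sqrt{J(z)}$ and $t=\sqrt{J'(z)}$, so that
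$\sum_z(s-t)^2=2I_0$. The upper bound in (b) and the two bounds in (c) follow,
in this order, from
\[
st\le\tfrac32s^2+\tfrac12(s-t)^2,\qquad
t^2\le2s^2+2(s-t)^2,\qquad s^2\le2st+(s-t)^2 .
\]
Part (d) follows from (a) and from $\frac ndI_{wd/n}\le2\frac ndI_0+2w$.
\end{proof}

\section{Main Results}

Section~\ref{sec:bounds} proves that $\Psi$ is the minimax rate.
Section~\ref{sec:rates} computes it in the four examples.
Section~\ref{sec:phase} classifies all set models.

\subsection{Matching Bounds for Every Delay Model}\label{sec:bounds}

Call $\cH$ \emph{$d$-rich} if the following holds for every $k\ge1$ and
$y\in\{0,1\}$. There are distinct points $x_0$ and $x_{ji}$, for $j\le d$ and
$i\le k$, such that each $\sigma\in\{0,\dots,k\}^d$ has an $h_\sigma\in\cH$ with
\[
h_\sigma(x_0)=0,\qquad h_\sigma(x_{ji})\ne y\iff\sigma_j=i .
\]
Place the points on a line with $x_0$ first. Each pattern then has at most
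$2d+1$ sign changes. So unions of $d+1$ intervals are $d$-rich, and by the
moment curve so are halfspaces in $\mathbb R^{2d+1}$. Both classes have VC
dimension $2d+2$.

\begin{theorem}[Lower bound]\label{thm:lb}
Fix a delay model and a noise level, and let $\cH$ be $d$-rich. For every
learner with $n$ examples and budget $B$, there is an admissible $P$ under
which the excess risk is at least $c\,\Psi(d,n,B)$ with probability at least
$1/32$.
\end{theorem}

We need a change of measure whose cost is computed under one hypothesis only.
It is a variant of Hellinger subadditivity (see~\cite{fkqr}).

\begin{lemma}\label{lem:test}
Let $P,Q$ be laws of a finite sequence of finitely valued variables. Let $H_t$
be the Hellinger distance between their conditional laws at step $t$, and let
$S=\sum_tH_t^2$. Every event $E$ satisfies $Q(E)\ge\frac14P(E)-3\E_PS$.
\end{lemma}

\begin{proof}
Let $M_t$ be the square root of the likelihood ratio $Q/P$ after $t$ steps.
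Under $P$ and given the past, $M_t$ has mean $M_{t-1}(1-H_t^2)$ and second
moment at most $M_{t-1}^2$. So $(M_t-1)^2$ grows by at most $2M_{t-1}H_t^2$ in
conditional mean. Stop when $|M_t-1|\ge\frac12$. Until then $M_t\le\frac32$,
and hence $\frac14P(\text{stop})\le3\E_PS$. Every path that never stops has
$Q\ge P/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take a conflict of value at least $\Psi/2$. Let $\Gamma$ be its denominator in
\eqref{eq:psi}.

\emph{Step 1: give both laws a margin.}
Let $J^\circ=J(\cdot\mid Y=y)$ and $\zeta=\gamma u/2\le\frac14$. Put
$G=(1-\zeta)J+\zeta J^\circ$ and $G'=(1-\zeta)J'+\zeta J^\circ$. Then
\begin{equation}\label{eq:margins}
1-2e_y(G)=1-2u+\gamma u^2\ge\gamma(1-u)^2\ge\frac\gamma4,\qquad
2e_y(G')-1\ge\gamma-2\zeta\ge\frac\gamma2 .
\end{equation}
Since $\phi(J^\circ)\le2\phi(J)$ and $\zeta\le u$, we have $w_y(G)\le2w$ and
$w_{1-y}(G')\le w+w'$. Joint convexity of $H^2$, the bound
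$\E_J\pi\le\frac43\E_G\pi$ and Proposition~\ref{prop:basic}(a) give
$I_b(G,G')\le\frac43I_b(J,J')$.

\emph{Step 2: the instances.}
Let $k=\lceil192\Gamma/w\rceil$ and $m=1/(4wdk)$. Then
$\frac1{1536}\le dm\Gamma\le\frac1{768}$. Under $P_\sigma$, the point $x_{ji}$
has mass $m$. Its conditional law is $G'$ if $\sigma_j=i$ and $G$ otherwise.
The remaining mass is at $x_0$, with label $0$ and a channel of zero penalty.
The classifier $h_\sigma$ is Bayes optimal. Moreover
\begin{equation}\label{eq:adm}
R(h_\sigma)/\beta+\E\,\phi(J_X)\le dkm\cdot2w+dm\Gamma<1,
\end{equation}
so $P_\sigma$ is admissible. Draw the $\sigma_j$ independently. Each is $0$
with probability $\frac12$ and is otherwise uniform on $\{1,\dots,k\}$. It
suffices to treat deterministic learners under this prior.

\emph{Step 3: the information in one cell.}
Let $N_{ji}(z)$ be the expected number of expedited examples with
$(X,Z)=(x_{ji},z)$, given $\sigma_j=0$. Then $N_{ji}(z)\le nmG(z)$. Since
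$\Prob(\sigma_j=0)=\frac12$, also $\sum_{j,i,z}N_{ji}(z)\le2B$. The average of
$N_{ji}(z)$ over $(j,i)$ therefore equals $nmG(z)\pi(z)$ for a policy $\pi$ with
\[
\E_G\pi\le\frac{2B}{dknm}=\frac{8wB}n .
\]
The learner's transcript lists the $n$ pairs $(X,Z)$ and then the revealed
labels, padded to a fixed length. Apply Lemma~\ref{lem:test} to its laws under
$\sigma_j=0$ and $\sigma_j=i$, with the other coordinates fixed. Each pair adds
$mI_0(G,G')$ to $S$. Each expedition at $(x_{ji},z)$ adds $H_z^2$, computed for
$G,G'$. Other expeditions add nothing. By Proposition~\ref{prop:basic}(a,c),
the average of $\E_PS$ over $j$, $i$ and the other coordinates is
\[
nm\Bigl[I_0(G,G')+\sum_z\pi(z)G(z)H_z^2\Bigr]
\le3nm\,I_{8wB/n}(G,G')\le32nm\,I_{wB/n}(J,J')\le32dm\Gamma\le\frac1{24}.
\]

\emph{Step 4: counting errors.}
Call $j$ \emph{bad} if $|\hat f-h_\sigma|\ge\frac12$ at some $x_{ji}$. Let $E_j$
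be the event that $|\hat f(x_{ji})-y|<\frac12$ for all $i$. If $\sigma_j=0$,
then $j$ is bad outside $E_j$. If $\sigma_j\ne0$, then $j$ is bad on $E_j$. Let
$p$ be the average over $j$ of $\Prob(E_j\mid\sigma_j=0)$. By Step 3, the
expected fraction of bad indices is at least
\[
\tfrac12(1-p)+\tfrac12\bigl(\tfrac p4-\tfrac18\bigr)\ge\tfrac1{16}.
\]
So at least $d/32$ indices are bad with probability at least $1/32$. By
\eqref{eq:margins}, each adds at least $m\gamma/8$ to the excess risk. The total
is at least $dm\gamma/256\gtrsim\gamma/\Gamma$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:ub}
Fix a delay model and a noise level. Let $\mathrm{VC}(\cH)\le d$ with
$1\le d\le n$, let $\delta\in(0,1)$, and put $L=d\ln(en/d)+\ln(1/\delta)$. There
is a learner with budget $B$ such that, for every admissible $P$, with
probability at least $1-\delta$,
\[
R(\hat f)-\inf_{h\in\cH}R(h)\le C\,\Psi(L,n,B)\le C\,\frac Ld\,\Psi(d,n,B).
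\]
\end{theorem}

The proof uses the following case of Fan's minimax theorem~\cite{fan}. Let
$F(a,b)$ be real-valued, continuous and convex in $a$ on a compact convex set,
and concave in $b$ on a convex set. Then $\min_a\sup_bF=\sup_b\min_aF$.

Let $C_0\ge1$ be a constant, to be fixed at the end. Put $B_0=B/C_0$ if
$B\ge C_0L$. Otherwise put $B_0=0$ and allow only the policy $\pi\equiv0$. Let
$\psi=\Psi(L,n,B_0)$. Proposition~\ref{prop:basic}(d) gives
\begin{equation}\label{eq:psi0}
\Psi(L,n,B)\le\psi\le3C_0\Psi(L,n,B).
\end{equation}

\begin{lemma}[One policy against all alternatives]\label{lem:policy}
Let $e_y(J)\le\frac12$ and $w=w_y(J)<\infty$. There is an allowed policy with
$\E_J\pi\le wB_0/n$ such that, whenever $w_{1-y}(J')<\infty$,
\[
\frac{2e_y(J')-1}{\psi}\le w+w_{1-y}(J')+\frac nLH^2(J^\pi,J'^\pi).
\]
\end{lemma}

\begin{proof}
For each $J'$ some such policy works. Either the left side is nonpositive, or
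$(y,J,J')$ is a conflict and the definition of $\psi$ applies. The right side
minus the left side is affine in $\pi$ and convex in $J'$. The minimax theorem
exchanges the quantifiers.
\end{proof}

The learner keeps two \emph{auditors} for each hypothesis. One checks risk and
the other checks spending. At a given $x$, an auditor has one of four
\emph{types} $\kappa=(s,v)\in\{\risk,\cost\}\times\{0,1\}$, where $v$ is the
prediction of its hypothesis.

A \emph{move} consists of a prediction $p\in[0,1]$, an allowed policy $\pi$, and
a probability vector $\lambda'(o)$ on the types for each outcome $o$. With
$e_p=(1-p)e_0+pe_1$, define
\[
g_{\risk,v}(J)=\frac{e_p(J)-e_v(J)}\psi,\qquad
g_{\cost,v}(J)=\frac n{B_0}\E_J\pi ,
\]
where the latter is $0$ if $B_0=0$. Given weights $\lambda_\kappa\ge0$, let
\[
\xi_\kappa(o)=\sqrt{\frac{2\lambda_\kappa}{\lambda_\kappa+\lambda'_\kappa(o)}}\le\sqrt2,
\]
with $\xi_\kappa=0$ if $\lambda_\kappa=0$. An auditor's weight will be divided by
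$\xi_\kappa^2$. The next lemma makes that weight grow whenever the audited
quantity exceeds nine times the price.

\begin{lemma}[One round]\label{lem:round}
Let $\theta=L/(160n)$ and $\sum_\kappa\lambda_\kappa\le1$. There is a finitely
supported random move such that, for every type $\kappa=(s,v)$ and every $J$
with $w_v(J)<\infty$,
\begin{equation}\label{eq:round}
\E\Bigl[\theta\bigl(g_\kappa(J)-9w_v(J)\bigr)+\xi_\kappa(O)\Bigr]\le1 .
\end{equation}
The expectation is over the move and the outcome $O\sim J^\pi$.
\end{lemma}

\begin{proof}
A move enters \eqref{eq:round} through the coefficients of four affine
functions of $J$. These coefficients are continuous in the move, so their
convex hull is compact. By the minimax theorem, it suffices to answer each
finitely supported prior on pairs $(\kappa,J)$ with one move for which
\eqref{eq:round} holds on average. The left side is concave in $J$. We may
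therefore assume that type $\kappa$ has prior mass $\nu_\kappa$ and a single law
$J_\kappa$. Types of zero mass are omitted. Write $w_\kappa=w_v(J_\kappa)$ and
$\bar w=\sum_\kappa\nu_\kappa w_\kappa$.

Some type $\kappa^*$ has mass at least $\frac14$. Let $J=J_{\kappa^*}$, and let
$y$ be a majority label of $J$. Then $w:=w_y(J)\le w_{\kappa^*}\le4\bar w$.
Predict $p=y$ and take $\pi$ from Lemma~\ref{lem:policy}. Put
$Q_\kappa=J_\kappa^\pi$, $\bar Q=\sum_\kappa\nu_\kappa Q_\kappa$ and
$H_\kappa=H(Q_\kappa,Q_{\kappa^*})$. Let
$\lambda'_\kappa=\nu_\kappa Q_\kappa/\bar Q$ be the posterior, chosen arbitrarily
where $\bar Q=0$.

Every type satisfies
\[
g_\kappa(J_\kappa)\le2w+w_\kappa+4\tfrac nLH_\kappa^2 .
\]
For $(\risk,y)$ the left side is $0$. For $(\risk,1-y)$ this follows from
Lemma~\ref{lem:policy}. For the cost types it follows from
Proposition~\ref{prop:basic}(c), because $B_0\ge L$ or $B_0=0$. Averaging gives
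\begin{equation}\label{eq:pay}
\theta\sum_\kappa\nu_\kappa\bigl(g_\kappa(J_\kappa)-9w_\kappa\bigr)
\le\frac1{40}\sum_\kappa\nu_\kappa H_\kappa^2 .
\end{equation}

Now let $S=\sum_\kappa\nu_\kappa H^2(Q_\kappa,\bar Q)$. We have
$H^2(Q_{\kappa^*},\bar Q)\le4S$, so the triangle inequality gives
$\sum_\kappa\nu_\kappa H_\kappa^2\le10S$. By Cauchy--Schwarz,
\[
\sum_\kappa\nu_\kappa\E_{Q_\kappa}\sqrt{\lambda_\kappa/\lambda'_\kappa}
=\sum_\kappa\sqrt{\lambda_\kappa\nu_\kappa}\,\bigl(1-H^2(Q_\kappa,\bar Q)\bigr)
\le\sqrt{1-S}\le1-\frac S2 .
\]
Convexity of $x^{-1/2}$ gives
$\xi_\kappa\le\frac12(1+\sqrt{\lambda_\kappa/\lambda'_\kappa})$. Hence
\[
\sum_\kappa\nu_\kappa\E_{Q_\kappa}\xi_\kappa\le1-\frac S4
\le1-\frac1{40}\sum_\kappa\nu_\kappa H_\kappa^2 .
\]
Adding \eqref{eq:pay} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\omega=\min\phi_1$. The two cheapest pure laws form a conflict, so
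$\Psi(L,n,B)\ge1/(2+\omega+n/L)$. The constant classifier $0$ has risk at most
$\min\{1,1/\omega\}$. It proves the theorem if $n/L\le\max\{2,\omega\}$. We may
thus assume that $n>2$ and $\psi\ge L/(3n)$.

\emph{The learner.}
Let $\cH_0\subseteq\cH$ contain one hypothesis for each pattern on the first
$\lceil n/2\rceil$ feature vectors. Sauer's lemma gives $\ln|\cH_0|\le L$. Each
auditor $(s,h)$, with $h\in\cH_0$, starts with weight $1/(2|\cH_0|)$. Number the
remaining $T=\lfloor n/2\rfloor$ examples $1,\dots,T$. Round $t$ proceeds as
follows.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item For each $x$, let $\lambda_{s,v}(x)$ be the total weight of the auditors
$(s,h)$ with $h(x)=v$. Let $f_t(x)$ be the mean prediction of the random move
that Lemma~\ref{lem:round} assigns to $\lambda(x)$.
\item Draw the move for $x=X_t$. Expedite with probability $\pi(Z_t)$, and
observe the outcome $O_t$.
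\item Divide the weight of each auditor $(s,h)$ by $\xi_{s,h(X_t)}(O_t)^2$.
\end{enumerate}
The output is $\hat f=\frac1T\sum_tf_t$. The total weight of a nonempty type
becomes $(\lambda_\kappa+\lambda'_\kappa(O_t))/2$. So the weights stay positive and
sum to at most $1$. The learner halts if it is about to exceed $B$. We analyze
the process without halting and show that it respects the budget.

\emph{The two auditors of a good hypothesis.}
Fix $h^*\in\cH$ with $R(h^*)\le\beta$ and $R(h^*)\le\inf_{\cH}R+\psi$. Let
$h_0\in\cH_0$ share its pattern, and let $U=\{x:h_0(x)\ne h^*(x)\}$. By the
bound for consistent hypotheses~\cite{blumer}, $P(U)\le C_1L/n$ with
probability at least $1-\delta/4$. Condition on a first half for which this
holds.

Fix $s$. Let $\E_t$ denote expectation given the rounds before $t$, and put
\[
\xi_t=\xi_{s,h_0(X_t)}(O_t),\qquad
\bar g_t=\E_t\bigl[\mathbf 1\{X_t\notin U\}\,g_{s,h^*(X_t)}(J_{X_t})\bigr].
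\]
Use $\xi_t\le2$ on $U$, and use \eqref{eq:round} and \eqref{eq:price} off $U$.
This gives $\E_t\xi_t\le1+P(U)+27\theta-\theta\bar g_t$. Therefore the products
\[
\prod_{t'\le t}\xi_{t'}\exp\bigl(\theta\bar g_{t'}-27\theta-P(U)\bigr)
\]
form a nonnegative supermartingale. The final weight of $(s,h_0)$ is at most
$1$, so $\prod_{t\le T}\xi_t\ge(2|\cH_0|)^{-1/2}$. By Markov's inequality, with
probability at least $1-\delta/4$,
\[
\theta\sum_t\bar g_t\le27\theta T+TP(U)+\tfrac12\ln(2|\cH_0|)+\ln(4/\delta)\lesssim L .
\]
Thus $\sum_t\bar g_t\le C_2n$, where $C_2$ does not depend on $C_0$.

\emph{Risk.}
For $s=\risk$ we have $R(f_t)-R(h^*)\le\psi\bar g_t+P(U)$. The risk is affine in
$f$ and $T\ge n/3$. Hence
$R(\hat f)-R(h^*)\le3C_2\psi+C_1L/n\lesssim\psi$.

\emph{Spending.}
Nothing is spent if $B_0=0$. Otherwise take $s=\cost$. Let $V_t$ indicate an
expedition in round $t$. Then $\E_tV_t\le(B_0/n)\bar g_t+P(U)$, so
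$\sum_t\E_tV_t\le C_2B_0+C_1L$. Since $\E_te^{V_t}\le e^{2\E_tV_t}$, Markov's
inequality gives, with probability at least $1-\delta/4$,
\[
\sum_tV_t\le2\sum_t\E_tV_t+\ln(4/\delta)\le(2C_1+2C_2+3)B_0 .
\]
Take $C_0=2C_1+2C_2+3$. A union bound over the four events and
\eqref{eq:psi0} complete the proof.
\end{proof}

\begin{remark}[The logarithm is sometimes necessary]\label{rem:log}
Let $B=\beta=0$. Consider the known channel that reports the label exactly, and
the one that flips it with probability $\frac14$. Both have $\Psi\asymp d/n$.
For halfspaces the minimax risk is $O(d/n)$ under the first~\cite{hanneke16}.
Under the second it is $\Omega((d/n)\ln(n/d))$, by the construction for rich
classes in~\cite{massart}. So each of our two bounds is attained.
\end{remark}

\begin{proposition}[Nonconvex models]\label{prop:nonconvex}
Drop convexity from Definition~\ref{def:model}, and define $\Psi$ using the
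convex envelopes of $\phi_0,\phi_1$. Theorem~\ref{thm:ub} still holds.
Theorem~\ref{thm:lb} holds for halfspaces and unions of intervals, with $c/2$
and $1/33$ in place of $c$ and $1/32$.
\end{proposition}

\begin{proof}
By Carath\'eodory's theorem and compactness, each envelope is lower
semicontinuous and its values are attained by finite mixtures. Passing to the
envelopes enlarges the admissible set, which gives the upper bound.

For the lower bound, build $P_\sigma$ from the envelopes. Split each point $x$
into $M$ nearby copies on which every $h_\sigma$ is constant. Give each copy an
independent random label and channel, drawn from a finite mixture that
reproduces $J_x$ and its envelope penalty. A learner for the split problem
yields one for the original problem: attach random copy indices, run it, and
average its output over the copies. As $M\to\infty$, the probability that some
copy is sampled twice tends to $0$. Outside this event the two runs can be
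coupled to agree. The unsampled copies are independent of the run. By
Chebyshev's inequality, the mean penalty, $R(h_\sigma)$ and $R(\hat f)$ differ
between the two problems by $o(1)$ in probability. Since \eqref{eq:adm} is
strict, the split instance is admissible with probability tending to $1$. (If
$\beta=0$, the laws are pure and $R(h_\sigma)=0$ exactly.) For large $M$, some
admissible realization has the stated excess risk.
\end{proof}

\subsection{Rates for Active Expedition}\label{sec:rates}

By Proposition~\ref{prop:basic}(d), a budget below $d$ has the same rate as the
budget $d$. We therefore take $d\le B\le n$.

\begin{theorem}[Four delay models]\label{thm:rates}
Let $d\le B\le n$. In (K) put $\eta=H^2(K_0,K_1)$. In (C) assume $q\le\frac14$,
and in (T) assume $\beta=0$. Then $\Psi(d,n,B)$ is within absolute constant
factors of
\begin{align*}
\text{(K)}\quad&\frac d{n\eta+B}+\sqrt{\frac{\beta d}n}
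+\beta\sqrt{\frac d{\beta n\eta+B}},\\
\text{(F)}\quad&\frac d{nq+B}+\sqrt{\frac{\beta d}n}
+(1-q)\Bigl[\beta\sqrt{\frac dB}+\frac\beta{\beta+q}\cdot\frac dB\Bigr],\\
\text{(C)}\quad&\frac d{nq+B}+\sqrt{\frac{\beta d}n}
+\beta\sqrt{\frac dB}+\min\Bigl\{\frac\beta q,\frac dB\Bigr\},\\
\text{(T)}\quad&\frac d{B^{1/(1+r)}\,(nq+B)^{r/(1+r)}} .
\end{align*}
\end{theorem}

\begin{proof}
For a conflict, write $I=I_{wB/n}(J,J')$ and $\Delta=e_y(J')-e_y(J)$. Then
$\Delta\ge\gamma/2$, and $\Delta\ge\frac14$ if $u\le\frac14$. For any statistic
$V$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
(\E_PV-\E_QV)^2\le4H^2(P,Q)\,(\E_PV^2+\E_QV^2).
\end{equation}
Taking $V=Y$ and using Proposition~\ref{prop:basic}(b), we obtain
\begin{equation}\label{eq:query}
nI\ge\tfrac18\Delta^2\min\{n,wB\}.
\end{equation}
If $\beta=0$, only pure laws conflict and the terms with a factor $\beta$
vanish. Arguments about noisy laws may therefore assume $\beta>0$. In a set
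model, $w=1+u/\beta$ and $w'=1+u'/\beta$, and both are at most $2/\beta$. The
AM--GM inequality shows that
\begin{equation}\label{eq:amgm}
u>\tfrac14\ \text{ and }\ nI\gtrsim\gamma^2N
\quad\Longrightarrow\quad\text{value}\lesssim\sqrt{\beta d/N}.
\end{equation}

\emph{Model (K).}
Here $J_Z-J'_Z=\pm\Delta(K_0-K_1)$, and $J_Z+J'_Z$ lies between $\frac12$ and
$\frac32$ times $K_0+K_1$. Since $H^2(P,Q)\asymp\sum(P-Q)^2/(P+Q)$, we get
$I_0\asymp\Delta^2\eta$. Put $N=\min\{n,n\eta+B/\beta\}$. The last two terms of
the claim are together of order $\sqrt{\beta d/N}$. If $u\le\frac14$, then
$nI\gtrsim n\eta+B$ by \eqref{eq:query}. If $u>\frac14$, then
$nI\gtrsim\gamma^2N$ and \eqref{eq:amgm} applies. This is the upper bound.

The two pure laws have value $\gtrsim d/(n\eta+B)$ by
Proposition~\ref{prop:basic}(b). This suffices if $\beta N<d$, since then
$\sqrt{\beta d/N}\le d/N\le2d/(n\eta+B)$. Otherwise let $\gamma^2=d/(\beta N)$,
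and give $Y=1$ probability $\frac12$ under $J$ and $\frac{1+\gamma}2$ under
$J'$. Then $|J'-J|\le\gamma J$ pointwise, so
$I_b\le\min\{\gamma^2,I_0+\gamma^2b\}$. Hence $nI\lesssim\gamma^2N$, and the
value is $\gtrsim\gamma\beta=\sqrt{\beta d/N}$.

Models (F) and (C) contain a known channel with $\eta\le q$. The lower bounds
for their first two terms follow from (K).

\emph{Model (F), upper bound.}
Put $\tau=1-q$. Suppose $u\le\min\{q/3,\frac14\}$. The record $1-y$ has
probability at most $q/3$ under $J$ and at least $q/2$ under $J'$. So
$I_0\gtrsim q$, and $nI\gtrsim nq+B$.

Suppose $q/3<u\le\frac14$. Then $\tau>\frac14$ and $w\gtrsim(\beta+q)/\beta$. By
\eqref{eq:query}, the value is
$\lesssim\frac dn+\frac\beta{\beta+q}\frac dB$.

Suppose $u>\frac14$. Both laws give $\star$ mass at most $\tau$. With $b=wB/n$,
expedite only censored examples, with probability
$\pi(\star)=\min\{1,b/\tau\}$. Let $V=Y$ on reported examples,
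$V=Y/\pi(\star)$ on expedited examples, and $V=0$ otherwise. Under both laws,
$V$ has the same mean as $Y$ and second moment at most $2+\tau^2/b$. By
\eqref{eq:cs}, we may apply \eqref{eq:amgm} with $1/N=1/n+\tau^2\beta/B$.

\emph{Model (F), lower bound.}
Assume $\tau>0$. Let both laws give $\star$ mass $\tau/2$ and split the rest
equally between the records $0$ and $1$. Given $\star$, let $Y=1$ have
probability $\frac12$ under $J$ and $\frac12(1+\sqrt{d/B})$ under $J'$. Every
coverage is at least $\frac{1-\tau/2}{1+\tau/2}\ge q$. Here
$\gamma=\frac\tau2\sqrt{d/B}$, and $I_b\le bd/B$ by \eqref{eq:hell}. The value is
$\gtrsim\tau\beta\sqrt{d/B}$.

For the last term, let $J(Y{=}1)=q/(1+q)$, with coverage $1$ for positives and
$q$ for negatives. Obtain $J'$ by exchanging the two labels. Then $J_Z=J'_Z$,
$\gamma=\tau/(1+q)$ and $w=w'\le1+q/\beta$. By
Proposition~\ref{prop:basic}(b), the value is at least $\gamma/(2w(1+B/d))$.

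\emph{Model (C).}
If $u>\frac14$, apply \eqref{eq:query} and \eqref{eq:amgm} with
$N=\min\{n,B/\beta\}$. Let $u\le\frac14$, so that the value is $\lesssim d/B$. If
$\max\{u,u'\}>q/4$, the value is also at most $4\beta/q$. Otherwise the record
$1$ has probability at most $q/4$ under one law and at least $q/2$ under the
other. Then $nI\gtrsim nq+B$.

For the lower bound, let the record $1$ have mass $\frac14$ under both laws. Let
$Y=1$ have probabilities $\frac12$ and $\frac{1+\gamma}2$, with $\gamma^2=d/B$.
Given $\star$, these become $\frac13$ and $\frac{1+2\gamma}3$. So
$I_b\lesssim\gamma^2b$, and the value is $\gtrsim\beta\sqrt{d/B}$. Next take
$y=1$ and
\begin{equation}\label{eq:slow}
J(Y{=}1)=1\ \text{with coverage }q,\qquad
J'(Y{=}1)=q\ \text{with coverage }1 .
\end{equation}
Then $J_Z=J'_Z$, $\gamma=1-2q$, $w=1$ and $w'=1+q/\beta$. The value is
$\gtrsim\min\{\beta/q,d/B\}$.

\emph{Model (T).}
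The laws are pure, with coverages $a$ and $a'$. Thus $w=\max\{1,(q/a)^r\}$ and
$I_0=1-\sqrt{(1-a)(1-a')}\ge a/2$. Put $N=B^{1/(1+r)}(nq)^{r/(1+r)}\le n$. We
have
\[
\max\{na,wB\}\ge(na)^{r/(1+r)}(wB)^{1/(1+r)}\ge N .
\]
With \eqref{eq:query}, this gives $nI\gtrsim\max\{N,B\}$. For the lower bound
take $a=a'=\min\{q,N/n\}$. Then $I_0=a$ and $wB=\max\{N,B\}$. By
Proposition~\ref{prop:basic}(b), the denominator in \eqref{eq:psi} is at most
$6\max\{N,B\}/d$. Finally,
$\max\{N,B\}\asymp B^{1/(1+r)}(nq+B)^{r/(1+r)}$.
\end{proof}

\begin{remark}[The two resources are complements]\label{rem:complements}
Consider halfspaces in model (F) with $0<\beta\le q\le\frac12$. Ask for excess
risk $\alpha\beta$, with $\alpha$ below a small constant. This requires
\[
B\gtrsim d\Bigl(\frac1{\alpha^2}+\frac1{q\alpha}\Bigr).
\]
A budget of this order, with $L$ in place of $d$, suffices when
$n\asymp B/\beta$. It depends on $\beta$ only through the logarithm. With $B=0$,
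the excess risk is $\Omega(\beta/q)$ for every $n$. Without the records, which
is (K) with $\eta=0$, the budget must be $\Omega(d/(\alpha\beta))$. In model (T)
with $r=1$ and $B\le nq$, the effective sample size is $\sqrt{nqB}$. The two
resources alone give $\sqrt{nqd}$ and $B$.
\end{remark}

\subsection{Structural Phenomena and a Phase Diagram}\label{sec:phase}

Fix a set model. Its conflicts are the same for all $\beta>0$. Call a conflict
\emph{hidden} if $J_Z=J'_Z$, and \emph{clean} if $J$ is pure. Let
$B^*(\alpha,\beta)$ be the least budget with which, for some $n$, a learner
guarantees excess risk at most $\alpha\beta$ with probability $39/40$.

\begin{theorem}[Three regimes]\label{thm:phase}
Let $\cH$ be $d$-rich with $\mathrm{VC}(\cH)\le4d$. For every set model there is
an $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$ and
$0<\beta\le\frac12$. The constant $C$ depends only on $\alpha$ and the model.
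\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item If no conflict is hidden, then $B^*=0$.
\item If hidden conflicts exist but none is clean, then
$d\le B^*\le Cd\ln(1/\beta)$.
\item If some hidden conflict is clean, then
$d/\beta\le B^*\le C(d/\beta)\ln(1/\beta)$.
\end{enumerate}
In each case the upper bound is attained with $n\le C(d/\beta)\ln(1/\beta)$.
\end{theorem}

\begin{proof}
A hidden conflict has value at least $\gamma/(w+w'+2wB/d)$, and
$w,w'\le1/\beta$. Its value is at least $\gamma\beta/4$ if $B\le d$. If it is
clean, then $w=1$ and the same holds for $B\le d/\beta$. Theorem~\ref{thm:lb}
gives both lower bounds once $\alpha_0<c\gamma/4$.

For the upper bounds, apply Theorem~\ref{thm:ub} with dimension $4d$ and
$\delta=1/40$. It suffices to show $\Psi(L,n,B)\le\alpha'\beta$ for a fixed
$\alpha'\in(0,1]$. A conflict with $\gamma\le\alpha'/4$ has $u'\ge\frac14$, so its
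value is at most $\alpha'\beta$. The conflicts with $\gamma\ge\alpha'/4$ form a
compact set, because the sets of channels are compact. For a large constant
$A$, choose $n=O((d/\beta)\ln(1/\beta))$ with $n/L\ge A/\beta$. Then
$L=O(d\ln(1/\beta))$.

In case (i), $I_0$ is bounded away from $0$ on the compact set, and we take
$B=0$. In case (ii), $\max\{u,I_0\}$ is bounded away from $0$ there. We take
$B=\lceil AL\rceil$, so that $wB/L\ge uA/\beta$. In case (iii) we take $B=n$. In
each case, $I\ge I_0$ and \eqref{eq:query} give $\frac nLI\ge c'A/\beta$ on the
compact set, with $c'>0$ independent of $A$, $\beta$ and $d$. It remains to take
$A\ge1/(c'\alpha')$.
\end{proof}

A known channel with $K_0\ne K_1$ is in regime (i). Model (F) with $0<q<1$ is in
regime (ii). The proof of Theorem~\ref{thm:rates} exhibits a hidden conflict
for it and shows that clean conflicts have $I_0\gtrsim q$. For conversion logs
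the regime depends on the window.

\begin{corollary}[The median delay is a threshold]\label{cor:median}
Model (C) is in regime (iii) for $q<\frac12$ and in regime (ii) for
$\frac12\le q<1$.
\end{corollary}

\begin{proof}
For $q<\frac12$, the conflict \eqref{eq:slow} is hidden and clean. Let
$\frac12\le q<1$. A positive rate $\frac12$ with coverage $1$ and a positive rate
$1/(2q)$ with coverage $q$ form a hidden conflict. A clean conflict with $y=0$
has $J(Z{=}1)=0<J'(Z{=}1)$. A clean conflict with $y=1$ has
$J(Z{=}1)\ge\frac12>J'(Y{=}1)\ge J'(Z{=}1)$. Neither is hidden.
\end{proof}

The condition $q\ge\frac12$ says that $W$ covers the median conversion delay at
every $x$. At that point the budget falls from order $d/\beta$ to at most order
$d\ln(1/\beta)$.

Gaikwad~\cite{gaikwad} found no benefit from mixing labelers with known rates at
a matched number of examples. Theorem~\ref{thm:rates} agrees. If examples are
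routed at random to known channels and the route is recorded, then $\eta$ is the
average of the labelers' values and cannot exceed the best one. Unknown channels
behave differently.

\begin{corollary}[Diversity at a matched number of examples]\label{cor:diversity}
One labeler reports only positives and another reports only negatives. Each has
unknown coverage at least $q$, where $0<q<\frac12$. In the setting of
Theorem~\ref{thm:phase}, sending every example to the same labeler requires
$B^*\ge d/\beta$. Sending each example to one labeler, chosen by a fair coin,
gives $B^*\le Cd\ln(1/\beta)$.
\end{corollary}

\begin{proof}
Each labeler alone is model (C) or its mirror image, and so lies in regime
(iii). Under random routing every label is reported with probability at least
$q/2$. The upper bound for model (F) applies.
\end{proof}

\section{Discussion and Open Questions}

The value of censored data under an expedition budget reduces to a comparison of
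two laws for one example. The reduction holds at every noise level and loses one
logarithm. In models (F) and (C) without label noise, it gives the additive
effective sample size $nq+B$. With noise or heavy tails, the resources play
different parts. Censored labels shrink the region in which the right prediction
is in doubt, and expedited labels decide that region.

Several questions remain. First, can one learner attain $\Psi$ without knowing
$\beta$? Second, our learner keeps up to $2(en/d)^d$ weights. Can the rate be
attained with polynomially many calls to an ERM oracle, or by a simple rule such
as the threshold policy of~\cite{gaikwad}, which we have not analyzed? Third,
Theorem~\ref{thm:lb} needs a rich class. Classes with finite star number, such as
thresholds, can be easier~\cite{hy}, and they call for a refined modulus.
Finally, which delay models incur the logarithm of Remark~\ref{rem:log}?

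\end{document}
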